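\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbf{Var}}

\title{A Simpler Proof for Triangle Counting with Predictions\\ in Adjacency List Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Chen22} showed that, given a heavy edge oracle, one pass over an adjacency list stream suffices to $(1\pm\eps)$-approximate the number $T$ of triangles of an $m$-edge graph in space $\widetilde O(\min(\eps^{-2}m^{2/3}/T^{1/3},\eps^{-1}m^{1/2}))$. Their argument uses three classes of edges, three samples, a statistical test for the heaviest edges, and two regimes of $T$. We prove the theorem with one sample and one variance computation. Triangles on heavy edges receive a signed weight, known from neighborhood sampling in statistics, under which their errors are uncorrelated. The proof uses the same oracle, removes the logarithmic factors, and extends to noisy oracles. Retuning the oracle's threshold improves $\eps^{-2}$ to $\eps^{-4/3}$.
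\end{abstract}

\section{Introduction}

Estimating the number of triangles is among the most studied problems on graph streams. Algorithms for it usually keep a random sample of the edges, and their main obstacle is \emph{heavy edges}, those that lie in many triangles. A single coin toss for such an edge can move the estimate a long way. The usual remedy is to identify these edges from a sample and count their triangles separately. In the adjacency list model, \citet{MVV16} obtained in this way a one-pass algorithm with space $\widetilde O(\eps^{-2}m/\sqrt T)$. \citet{KMPV19} showed that this dependence on $m$ and $T$ is optimal, assuming a conjecture in communication complexity.

\citet{Chen22} gave the algorithm a learned oracle that predicts which edges are heavy, and their main theorem lowers the space polynomially. The oracle does not spare them the usual remedy, however. Their algorithm must still find, among the predicted edges, those that are very heavy. This raises a question: \emph{can the same bound be reached without ever testing how heavy an edge is?} We show that it can, and that the analysis then reduces to Chebyshev's and Markov's inequalities.

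\subsection{Our Results and Comparison to Previous Proofs}

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges and $T\ge1$ triangles, and let $0<\eps<1$. For an edge $e$, let $N_e$ be the number of triangles containing $e$. Let $R_e$ be the number of these whose third vertex arrives between the two endpoints of $e$. As in \citet{Chen22}, $m$ and a constant-factor estimate of $T$ are available for setting parameters. Table~\ref{tab:results} lists the bounds. We treat only heavy edge oracles in the adjacency list model. The results of \citet{Chen22} on value oracles and arbitrary order streams are separate, and we do not revisit them.

\subsubsection{Perfect Oracle}

A \emph{perfect oracle} with threshold $\theta>0$ tells us whether the edge being read belongs to a set $H$ of \emph{heavy} edges. The other edges are \emph{light}. \citet{Chen22} state their algorithm for $H=\{e:R_e\ge\theta\}$ and remark that $H=\{e:N_e\ge\theta\}$ also works. We call these the \emph{$R$-oracle} and the \emph{$N$-oracle}. The following statement contains their Theorem~1.1.

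\begin{theorem}\label{thm:main}
Given either perfect oracle with any threshold $\theta>0$, one pass over an adjacency list stream yields a value in $(1\pm\eps)T$ with probability at least $4/5$, using space
\begin{equation}\label{eq:space}
O\left(1+\frac{\theta m}{\eps^2T}+\min\left(\frac T\theta,\frac T{\theta^2}\right)\right).
\end{equation}
In particular, the better of the thresholds $\theta=(T^2/m)^{1/3}$ and $\theta=\eps T/\sqrt m$ gives space
\[
O\big(\min(\eps^{-2}m^{2/3}/T^{1/3},\ \eps^{-1}m^{1/2})\big).
\]
Replacing the first threshold by $(\eps^2T^2/m)^{1/3}$ improves $\eps^{-2}$ to $\eps^{-4/3}$.
\end{theorem}

The first two thresholds are the ones used by \citet{Chen22}. The algorithm differs from theirs. Section~\ref{sec:overview} explains the idea, and Appendix~\ref{app:proofs} gives the complete proof.

For large $T$, the original proof divides the edges into light, medium and heavy, and keeps three samples. The oracle picks out the light edges. A test on an auxiliary sample separates the other two classes, and is analyzed by a Chernoff bound and a union bound over all edges. The three estimates are then bounded separately, and small $T$ is a second case. The proof here has no medium class, auxiliary sample, test or Chernoff bound, and it is the same for all $T$.

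\begin{table}[t]
\centering
\caption{One-pass triangle counting in the adjacency list model.}\label{tab:results}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Oracle & Previous results & This paper\\
\midrule
$R$ or $N$ & $\widetilde O(\min(\eps^{-2}m^{2/3}/T^{1/3},\eps^{-1}m^{1/2}))$ & $O(\min(\eps^{-4/3}m^{2/3}/T^{1/3},\eps^{-1}m^{1/2}))$\\
 & \citep{Chen22} & (Theorem~\ref{thm:main})\\
$N$ & as above & $O(\eps^{-3/2}m^{1/2}/T^{1/4})$ (Theorem~\ref{thm:N})\\
None & $\widetilde O(\eps^{-2}m/\sqrt T)$ \citep{MVV16} & $O(\eps^{-1}m/\sqrt T)$ (Remark~\ref{rem:none})\\
\bottomrule
\end{tabular}
\end{table}

As a by-product, a small change to the algorithm makes better use of the $N$-oracle. For constant $\eps$, it lowers the space from $(m/\sqrt T)^{2/3}$ to $(m/\sqrt T)^{1/2}$. The proof is in Appendix~\ref{app:N}.

\begin{theorem}\label{thm:N}
Given the $N$-oracle with threshold $\theta=\eps^{1/2}T^{3/4}/m^{1/2}$, one pass over an adjacency list stream yields a value in $(1\pm\eps)T$ with probability at least $4/5$, using space $O(\eps^{-3/2}m^{1/2}/T^{1/4})$.
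\end{theorem}

\subsubsection{Noisy Oracles}

\citet{Chen22} also allow the oracle to err, as follows.

\begin{definition}\label{def:noisy}
Let $K\ge1$, and let $W$ stand for either $N$ or $R$. A \emph{$K$-noisy oracle} with threshold $\theta$ answers according to a random set $H$, independent of the algorithm's coins, such that every edge satisfies
\[
W_e\Pr[e\notin H]\le K\theta\qquad\text{and}\qquad\Pr[e\in H]\le KW_e/\theta.
\]
\end{definition}

Our estimator is unbiased for every set $H$. Their Theorem~1.4 therefore follows by averaging the variance bound over $H$, which we do in Appendix~\ref{app:noisy}.

\begin{theorem}\label{thm:noisy}
Given a $K$-noisy oracle with a suitable threshold, one pass over an adjacency list stream yields a value in $(1\pm\sqrt K\eps)T$ with probability at least $4/5$, using space $O(\min(\eps^{-2}m^{2/3}/T^{1/3},K\eps^{-1}m^{1/2}))$. The thresholds are those of Theorem~\ref{thm:main}, and $\eps^{-2}$ improves to $\eps^{-4/3}$ in the same way.
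\end{theorem}

\paragraph{Related Empirical Works.}
\citet{BV24} developed triangle counting with predictions into a practical algorithm with a fixed memory budget. Their work concerns arbitrary order and fully dynamic streams. For the adjacency list bound, we know of no earlier proof other than the original.

\paragraph{Ingredients from Prior Works.}
The decomposition $T=\sum_eR_e$, and the two ways of noticing a triangle from a stored edge, are due to \citet{MVV16}. Sampling predicted edges at a higher rate is due to \citet{Chen22}. The signed weight appears in \citet[Section~2.2.1]{KW18}. They estimate the number of edges of a graph from the neighborhoods of uniformly sampled vertices, and observe that this weight cancels all covariances. It can also be read as a difference estimator from survey sampling \citep{CSW76}, and the orthogonality behind it is that of the decomposition of \citet{Hoeffding48}. Theorem~\ref{thm:N} additionally charges a triangle to a lighter edge, as in \citet{KMPV19}. Our contribution is to see that the signed weight can be computed in one pass over an adjacency list stream, and that with unequal sampling rates it replaces the heaviness test. The proofs assume no result from these papers.

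\paragraph{Preliminaries.}
The stream presents the vertices one at a time. The list of $v$ consists of the \emph{items} $(v,u)$, in any order, where $u$ ranges over the neighborhood $N(v)$. Each edge thus gives two items. We write $x<_sy$ if $x$ arrives before $y$, and let $\Delta$ be the set of triangles, each written $(x,z,y)$ with $x<_sz<_sy$. We call $xy$ the \emph{long} edge of this triangle and $xz$ its \emph{short} edge. Then $R_e$ counts the triangles with long edge $e$, so $\sum_eR_e=T$. Also $R_e\le N_e$ and $\sum_eN_e=3T$. Hence both perfect oracles satisfy
\begin{equation}\label{eq:oracle}
R_e\le\theta\ \text{ for all }e\notin H,\qquad |H|\le 3T/\theta.
\end{equation}
Let $h_e$ be the indicator of $e\in H$. Space is counted in words, each holding a vertex name or a number. We express parameters in terms of $T$. If only a constant-factor estimate is known, round the sampling rates and the memory cap upward. This, and a constant-factor change in $\theta$, affects only the constants in the space bounds.

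\section{Triangle Counting in the Adjacency List Model}\label{sec:overview}

Suppose that each edge $e$ is stored at its first appearance with probability $p_e$. Let $X_e=1/p_e$ if it is stored and $X_e=0$ otherwise, so that $\E[X_e]=1$. A triangle $(x,z,y)$ can be noticed in two ways. If its long edge is stored, we find both $x$ and $y$ in the list of $z$. If its short edge is stored, we find both $x$ and $z$ in the list of $y$. Each of $X_{xy}$ and $X_{xz}$ is an unbiased weight for the triangle, but either one correlates triangles that share an edge.

When $xy$ is light we can afford this, and we use the weight $X_{xy}$. When $xy$ is heavy we use
\[
X_{xy}+X_{xz}-X_{xy}X_{xz}\;=\;1-(1-X_{xy})(1-X_{xz}).
\]
This weight may be negative. Its error is a product of two independent variables of mean zero. Two triangles share at most one edge, so these errors are uncorrelated, \emph{however many triangles an edge lies in}. Very heavy edges therefore need no special treatment.

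Now sample all edges at rate $p$, and heavy edges at an additional rate $1/\theta$. If the long edge of a triangle is light, at most $\theta$ triangles share its weight, and each accounts for at most $\theta/p$ of the variance. If the long edge is heavy, the triangle accounts for $\Var[X_{xy}]\Var[X_{xz}]$, which is again at most $\theta/p$. The total is at most $\theta T/p$, so $p\approx\theta/(\eps^2T)$ suffices. The sample has size about $pm+|H|\min(1,1/\theta)$, which gives~\eqref{eq:space}.

\appendix
\section{Proofs for Section~\ref{sec:overview}}\label{app:proofs}

We first check that Algorithm~\ref{alg:main} computes the weights described above, then bound its variance, and then prove Theorem~\ref{thm:main}. The algorithm takes parameters $p,q>0$ and keeps one sample $S$ of items. It samples both items of an edge, so it need not know which comes first. Put
\[
p_e=\min(1,\,p+qh_e),\qquad
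X_{xu}=\begin{cases}1/p_{xu}&\text{if }(x,u)\in S,\\ 0&\text{otherwise.}\end{cases}
\]

\begin{algorithm}[ht]
\caption{Counting triangles with signed weights}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an adjacency list stream, an oracle for $H$, and parameters $p,q>0$.
\STATE $Z\gets0$ and $S\gets\emptyset$.
\FOR{each vertex $v$, in stream order}
  \STATE Add each item $(v,u)$ to $S$ independently with probability $p_{vu}$, as \emph{open}, with $C_{vu}\gets0$.
  \FOR{each $(x,u)\in S$ with $x\in N(v)$}
    \STATE \textbf{(a)} If $u\in N(v)$ and $(x,u)$ is open, then $C_{xu}\gets C_{xu}+1$.
    \STATE \textbf{(b)} If $u=v$, then $Z\gets Z+C_{xu}X_{xu}$, and $(x,u)$ becomes \emph{closed}.
    \STATE \textbf{(c)} If $u\in N(v)$ and $(x,u)$ is closed, then $Z\gets Z+h_{xv}(1-X_{xv})X_{xu}$.
  \ENDFOR
\ENDFOR
\STATE \textbf{return} $Z$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
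Algorithm~\ref{alg:main} can be run in one pass and $O(1+|S|)$ space, and it returns
\[
Z=\sum_{(x,z,y)\in\Delta}\big(X_{xy}+h_{xy}(1-X_{xy})X_{xz}\big).
\]
\end{lemma}

\begin{proof}
Since $v\notin N(v)$, the inner loop involves only items stored before $v$ arrived. While reading the list of $v$, we mark each endpoint $w$ of such an item that occurs in the list, and record $h_{wv}$ with the mark. Each stored item also carries its sampling probability. This is all that the inner loop needs, so the list itself is never stored.

A stored item $(x,u)$ gets closed if and only if $x<_su$, and this happens when $u$ arrives. By then step~(a) has counted the common neighbors of $x$ and $u$ that arrive between them, so $C_{xu}=R_{xu}$. Hence step~(b) adds $X_{xy}$ for each triangle $(x,z,y)$. Step~(c) applies exactly when $(x,u)$ is stored and $(x,u,v)\in\Delta$, and it adds the second term for that triangle. If $(x,u)$ is not stored, that term is zero.
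\end{proof}

\begin{lemma}\label{lem:var}
For every fixed $H\subseteq E$, we have $\E[Z]=T$ and
\[
\Var[Z]\le\frac1p\sum_{e\notin H}R_e^2+\frac1{pq}\sum_{e\in H}R_e.
\]
\end{lemma}

\begin{proof}
For each edge $e=xy$ with $x<_sy$, let $Y_e=1-X_{xy}$. These variables are independent and have mean zero. Moreover $\E[Y_e^2]=1/p_e-1\le1/(p+qh_e)$, which is at most $1/p$ for all edges and at most $1/q$ for heavy ones. By Lemma~\ref{lem:alg},
\begin{equation}\label{eq:error}
T-Z=\sum_{e\notin H}R_eY_e+\sum_{\substack{(x,z,y)\in\Delta\\ xy\in H}}Y_{xy}Y_{xz}.
\end{equation}
Every term has mean zero. The monomials in~\eqref{eq:error} are distinct, because two edges lie in at most one common triangle. So the product of two different terms contains some $Y_e$ exactly once, and has mean zero. The variance is therefore the sum of the second moments of the terms. These are at most $R_e^2/p$ in the first sum, and at most $1/(pq)$ for each of the $\sum_{e\in H}R_e$ terms of the second.
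\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $p=10\theta/(\eps^2T)$ and $q=1/\theta$. By Lemma~\ref{lem:var} and~\eqref{eq:oracle},
\[
\Var[Z]\le\frac\theta p\sum_{e\in E}R_e=\frac{\eps^2T^2}{10},
\]
so Chebyshev's inequality gives $\Pr[|Z-T|>\eps T]\le1/10$. Since $p_e\le p+h_e\min(1,q)$,
\begin{equation}\label{eq:size}
\E[|S|]=2\sum_{e\in E}p_e\le2pm+2|H|\min(1,q).
\end{equation}
By~\eqref{eq:oracle}, this is at most $s=20\theta m/(\eps^2T)+6\min(T/\theta,T/\theta^2)$. Abort the run if $|S|$ exceeds $10s$. By Markov's inequality this adds at most $1/10$ to the failure probability, and the space is now always bounded by~\eqref{eq:space}.

It remains to substitute the thresholds:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
\theta & \theta m/(\eps^2T) & \text{upper bound on }\min(T/\theta,T/\theta^2)\\ \hline
\eps T/\sqrt m & \eps^{-1}m^{1/2} & T/\theta=\eps^{-1}m^{1/2}\\
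(T^2/m)^{1/3} & \eps^{-2}m^{2/3}/T^{1/3} & T/\theta^2=m^{2/3}/T^{1/3}\\
(\eps^2T^2/m)^{1/3} & \eps^{-4/3}m^{2/3}/T^{1/3} & T/\theta^2=\eps^{-4/3}m^{2/3}/T^{1/3}
\end{array}
\]
Each of these bounds is at least $1$ because $T\le m^2$, so it absorbs the additive $1$ in~\eqref{eq:space}.
\end{proof}

This completes the proof of the main theorem. The rest of the appendix gives the extensions. In each, we again cap $|S|$ at ten times the bound on its expectation.

\begin{remark}\label{rem:none}
Without an oracle, take $H=E$ and $p=q=\sqrt{10}/(\eps\sqrt T)$. Lemma~\ref{lem:var} gives $\Var[Z]\le\eps^2T^2/10$, and~\eqref{eq:size} gives space $O(\eps^{-1}m/\sqrt T)$. This recovers the one-pass bound of \citet{MVV16}, with a better dependence on $\eps$.
\end{remark}

\subsection{Noisy Oracles}\label{app:noisy}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Take $p=20\theta/(\eps^2T)$ and $q=1/(K\theta)$. Since $R_e\le W_e$ and $\sum_eW_e\le3T$, Definition~\ref{def:noisy} gives $R_e^2\Pr[e\notin H]\le K\theta R_e$ and $\E[|H|]\le3KT/\theta$. Averaging Lemma~\ref{lem:var} and~\eqref{eq:size} over $H$, we get
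\[
\E[(Z-T)^2]\le\frac{2K\theta T}{p}=\frac{K\eps^2T^2}{10},
\qquad
\E[|S|]\le\frac{40\theta m}{\eps^2T}+6\min\left(\frac{KT}\theta,\frac T{\theta^2}\right).
\]
By Markov's inequality, $|Z-T|>\sqrt K\eps T$ has probability at most $1/10$, and so does exceeding the cap. The table above gives the space bounds.
\end{proof}

\subsection{A Better Bound for the \texorpdfstring{$N$}{N}-Oracle}\label{app:N}

With the $N$-oracle, a light edge lies in few triangles of any kind. A light short edge can then be used on its own, just like a light long edge.

\begin{proof}[Proof of Theorem~\ref{thm:N}]
Make two changes to Algorithm~\ref{alg:main}. Skip step~(a) when $xu\in H$ and $xv\notin H$. In step~(c), add $h_{xv}(1-h_{xu}X_{xv})X_{xu}$ instead. By the argument of Lemma~\ref{lem:alg}, a triangle $(x,z,y)$ now contributes
\[
\begin{cases}
X_{xy}&\text{if }xy\notin H,\\
X_{xz}&\text{if }xy\in H\text{ and }xz\notin H,\\
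1-Y_{xy}Y_{xz}&\text{if }xy,xz\in H.
\end{cases}
\]
For a light edge $e$, let $a_e$ be the number of triangles charged to $e$ in the first two cases. Then $a_e\le N_e\le\theta$ and $\sum_ea_e\le T$, and
\[
T-Z=\sum_{e\notin H}a_eY_e+\sum_{\substack{(x,z,y)\in\Delta\\ xy,\,xz\in H}}Y_{xy}Y_{xz}.
\]
The monomials are distinct, so as in Lemma~\ref{lem:var} we have $\E[Z]=T$ and $\Var[Z]\le\theta T/p+T/q^2$. With $p=20\theta/(\eps^2T)$ and $q=\sqrt{20}/(\eps\sqrt T)$, this bound equals $\eps^2T^2/10$. By~\eqref{eq:size} and~\eqref{eq:oracle},
\[
\E[|S|]=O\left(\frac{\theta m}{\eps^2T}+\frac{\sqrt T}{\eps\theta}\right).
\]
For $\theta=\eps^{1/2}T^{3/4}/m^{1/2}$, both terms equal $\eps^{-3/2}m^{1/2}/T^{1/4}$, which is at least $1$. Chebyshev's and Markov's inequalities finish the proof as before.
\end{proof}

\end{document}
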